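\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\KH}{K^{\mathbf{0'}}}
\newcommand{\pre}{\mathord{\upharpoonright}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Large upper semicomputable sumtests and\\
weak members of deep $\Pi^0_1$ classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An upper semicomputable sumtest for the universal semimeasure can only be large on
strings that carry information about the Halting problem. We ask whether such
information can always be put to use. We construct a $\Pi^0_1$ class whose $n$-bit
prefixes have total a priori probability $O(1/n)$, a test that is
$\Omega(n/\log^2 n)$ on all these prefixes, and a probability measure on the class
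for which almost every member $X$ has the following two properties.

First, the six standard families of deep $\Pi^0_1$ classes remain deep relative
to~$X$. For example, a randomized algorithm with oracle $X$ completes the first $r$
values of a linearly universal partial predicate with probability only
$O(\log^3 r/r)$. It follows that the union of all deep classes lies strictly below
the slow-growing diagonally noncomputable functions in the Muchnik degrees.

Second, consider any $\Sigma^0_2$ problem that is invariant under finite changes of
the instance. If $X$ and random bits yield, with positive probability, a common
solution of all computable instances, then a single (possibly noncomputable)
distribution solves every instance with positive probability.
\end{abstract}

\noindent{\sc Keywords:} sumtest -- universal semimeasure -- deep $\Pi^0_1$ class --
forbidden information -- Muchnik degree

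\section{Introduction}

Let $m$ be a universal lower semicomputable semimeasure on bitstrings, and let $K$
denote prefix complexity~\cite{LiVitanyi}. A {\em sumtest} for $m$ is a non-negative
function $e$ with
\[
  \sum_x m(x)e(x)\le 1\,.
\]
A large value $e(x)$ rejects the hypothesis that $x$ was produced by a randomized
algorithm. Lower semicomputable tests for $m$ are bounded, but upper semicomputable
ones need not be~\cite{BauwensTerwijn}. Bauwens~\cite{Bauwens} showed that every
upper semicomputable test $e$ for $m$ satisfies
\begin{equation}\label{eq:known}
  e(x)\le O(|x|\log^2|x|)
  \qquad\text{and}\qquad
  \log e(x)\le K(x)-\KH(x)+O(1)\,,
\end{equation}
and described tests that reach the first bound up to a polylogarithmic factor. His
tests are built by repeatedly discarding strings to which $m$ gives too much weight.
They refer to no mathematical task, and yet the strings they reject carry information
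about the Halting problem. We want to know whether rejected data must be good for
something.

The question is best posed for infinite sequences. Let $M$ be a universal lower
semicomputable continuous semimeasure. For a $\Pi^0_1$ class $\cD$, let $\cD_n$ be
the set of $n$-bit prefixes of its members. Following Bienvenu and Porter~\cite{BP},
we call $\cD$ {\em deep} if $M(\cD_n)$ is bounded by a computable function that
decreases to zero. Levin~\cite{Levin} discovered this phenomenon for completions of
arithmetic: the probability of completing $r$ values of a universal partial predicate
is roughly $1/r$. He also observed that $M(\cD_n)\ge\Omega(1/(n\log^2 n))$ for every
nonempty $\Pi^0_1$ class. Members of deep classes are not computable from incomplete
Martin-L\"of random sequences~\cite{BP}, and they are deep in the sense of
Bennett~\cite{BPbridging}.

A partial computable function $\psi$ is {\em linearly universal} if for every partial
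computable $\eta$ there are $a\ge1$ and $b$ with $\psi(an+b)\simeq\eta(n)$ for
all~$n$. By the {\em standard classes} we mean the following six families,
from~\cite[Section~7]{BP}. In each class the parameters are fixed, and the objects
are coded as binary sequences.
\begin{enumerate}
\item Complete consistent extensions of Peano arithmetic.
\item {\em Slow diagonally noncomputable (DNC) functions:} functions $f$ with
  $f(n)<q(n)$ and $f(n)\not\simeq\psi(n)$ for all~$n$. Here $\psi$ is linearly
  universal, and $q\ge2$ is a computable nondecreasing integer function with
  $\sum 1/q(n)=\infty$.
\item {\em Compression functions:} integer functions $g\le K+b$ with
  $\sum_x2^{-g(x)}\le1$.
\item Probability measures $\nu$ with $M\le b\nu$, that is, dominating martingales.
\item Sequences of sets $F_i$, where $F_i$ consists of $f(i)$ strings of length
  $\ell(i)$ and complexity at least $\ell(i)-d(i)$. Here $f,\ell,d$ are computable
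  and $f(i)/2^{d(i)}$ is unbounded.
\item {\em Shift-complex sequences:} $K(w)\ge\alpha|w|-b$ for all factors~$w$, where
  $\alpha>0$ is rational.
\end{enumerate}

Members of deep classes are known to be weak in several respects. Slow DNC functions
need not compute a Martin-L\"of random sequence~\cite{GreenbergMiller}, or even a
Kurtz random one~\cite{KhanMiller}, and they can have minimal degree~\cite{Liu}.
Jananthan~\cite{Jananthan}, continuing work of Simpson~\cite{Simpson}, proved that no
single deep class is weakest in the Muchnik order, and studied the union $L$ of all
deep classes. The weak members constructed in these works are themselves slow DNC
functions. This leaves room for a simple answer to our question: every member of a
deep class might compute a slow DNC function, or at least a member of some standard
class.

We show that this fails, even for a class that is as hard to sample as Levin's. In
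Section~\ref{sec:construction} we construct a $\Pi^0_1$ class $\cP$ with
$M(\cP_n)\le O(1/n)$, together with a probability measure $\mu$ on it. One upper
semicomputable test is $\Omega(n/\log^2n)$ on all of $\cP_n$, which is close to the
bound in~\eqref{eq:known}. In Sections~\ref{sec:cover} and~\ref{sec:standard} we show
that for $\mu$-almost every $X$, Levin's bound holds relative to $X$ up to a factor
$O(\log^3r)$, and all standard classes remain deep relative to~$X$. Hence $L$ is
strictly below the union of the standard classes in the Muchnik order. To our
knowledge, this was not known even for the slow DNC functions.

Section~\ref{sec:guessing} shows that the phenomenon does not depend on our list of
examples. The same $X$ fails on every $\Sigma^0_2$ problem that is invariant under
finite changes of the instance and can not be solved by blind guessing. As a
consequence, the power of computing a member of a deep class has no
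degree-invariant $\Sigma^0_2$ description that is valid relative to all oracles.

All results come from one property of~$\mu$. Levin~\cite[Lemma~1]{Levin} showed that
every nonempty $\Pi^0_1$ class has probability above $1/2$ for a measure that can be
computed on $n$-bit strings from $O(\log n)$ bits of advice. For our measure, $N$
adaptive searches for a set of large measure need only $\log\log N+O(1)$ bits of
advice, however long the strings involved. To obtain this we discard strings in the
spirit of~\cite{Bauwens}, but we select them by the rounding argument of Beck and
Fiala~\cite{BeckFiala}.

\section{Construction of the test and the measure}\label{sec:construction}

We start with the rounding argument.

\begin{lemma}\label{lem:rounding}
Let at most $B$ real functions on a finite set $D$ be given. There is a set
$D'\subseteq D$ such that each given function $g$ satisfies
\[
  \sum_{D'}g\le\frac12\sum_Dg\quad\text{if $g\ge0$,}
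  \qquad\qquad
  \Big|\sum_{D'}g-\frac12\sum_Dg\Big|\le B\quad\text{if $|g|\le1$.}
\]
\end{lemma}

\begin{proof}
Consider the polytope of all $\xi\in[0,1]^D$ with $\sum_D\xi g=\frac12\sum_Dg$ for
every given~$g$. It contains the constant vector $1/2$, so it has a vertex~$\xi$. At
most $B$ coordinates of $\xi$ lie strictly between $0$ and $1$. Otherwise the
homogeneous equations have a nonzero solution supported on those coordinates, and we
can move $\xi$ along it in both directions. Let $D'$ be the set on which $\xi=1$.
\end{proof}

Next we make precise what it means to search for a set of large measure. For $k\ge8$
let
\[
  N_k=2^{2^{k-3}}\,.
\]
A {\em step function} is a function on infinite binary sequences that depends on
finitely many bits and has rational values in $[-1,1]$. A {\em query} consists of a
program that enumerates a list of step functions, and a {\em tag} $(k,c)$ with
$0\le c<2^k$. An {\em answer} is a position in the list; we identify it with the
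function in that position.

A {\em query algorithm} gets an input $k_0\ge8$ and may post queries while it runs.
It uses only tags with $k\ge k_0$, and each tag at most $N_k$ times. It keeps running
after posting a query, and at some later step it may receive one answer to it. The
restrictions on tags can be enforced by ignoring the queries that violate them, so
there is an effective numbering of all query algorithms.

\begin{theorem}\label{th:measure}
There exist a $\Pi^0_1$ class $\cP$, a probability measure $\mu$ with $\mu(\cP)=1$,
and uniformly lower semicomputable integers $0\le c_k<2^k$, with the following
properties.
\begin{itemize}
\item[(a)] $M(\cP_n)\le16/n$ for all $n\ge2^9$.
\item[(b)] Every query algorithm has a run, on some input $k_0$, in which each query
  with a tag of the form $(k,c_k)$ is treated as follows:
  \begin{itemize}
  \item if its list contains an $f$ with $\int f\,d\mu>0$, then it is answered;
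  \item if it is answered with $f$, then $\int f\,d\mu>-1/N_k$.
  \end{itemize}
  The whole run, including $k_0$, is computable uniformly in the algorithm.
\end{itemize}
\end{theorem}

{\em Remark.} Nothing is promised for the other tags. The number $c_k$ is the advice
mentioned in the introduction. It has $k=\log\log N_k+3$ bits.

\begin{proof}
For $j\ge8$, a {\em node of level $j$} is a string of length $2^j$. Its
{\em children} are its $2^{2^j}=N_j^8$ extensions of level $j+1$. Initially all nodes
are alive, and during the construction some are killed. Killing a node does not
change the status of its children. We will see that every node always has a living
child.

At each moment, the living nodes define a random walk. It starts in a uniformly
random node of level~$8$ and repeatedly moves to a uniformly random living child. For
a step function $f$, let $E(f)$ be the current expectation of $f$ under this walk,
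and let $E(f\mid\rho)$ be the expectation for the walk started in the node~$\rho$.
These are rational numbers that we can compute. Let $M_s$ be a computable
nondecreasing approximation of $M$ by non-negative rationals.

The construction applies an operation called {\em thinning} to the levels. The
{\em $k$-th counter} is the total number of thinnings applied so far to levels
below~$k$. Stage $s$ has three parts.
\begin{enumerate}
\item For each $w\le s$, run one more step of the $w$-th query algorithm on input
  $k_0=w+8$.
\item Consider each unanswered query whose tag $(k,c)$ is such that $c$ equals the
  $k$-th counter. If its program enumerates within $s$ steps a function $f$ with
  $E(f)>0$, answer with the first such~$f$. From now on, $f$ is {\em protected} at
  all levels $j\ge k$.
\item For $j=8,\dots,s$ in turn: if the living nodes of level $j+1$ have total
  $M_s$-weight more than $2^{2-j}$, thin level~$j$.
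\end{enumerate}
At most $k$ algorithms use tags with first component~$k$. Hence the number of
functions that are ever protected at level $j$ is at most
\[
  \sum_{k=8}^{j}k\,2^kN_k\le B_j-2\,,\qquad\text{where } B_j=4^jN_j\,.
\]
To {\em thin level $j$}, do the following for each node of level~$j$. Apply
Lemma~\ref{lem:rounding} with $B=B_j$ to the set $D$ of its living children and to
the functions
\[
  1,\qquad M_s(\cdot),\qquad
  E(f\mid\cdot)\ \text{ for each $f$ that is protected at level $j$.}
\]
Find a suitable $D'$ by trying all subsets, and kill the nodes in $D\setminus D'$.
This completes the construction.

\medskip
Each thinning of level $j$ kills nodes of level $j+1$ of total $M$-weight more than
$2^{1-j}$. All nodes of that level together have weight at most~$1$. Therefore level
$j$ is thinned fewer than $2^{j-1}$ times, and the $k$-th counter has a final value
$c_k<2^k$.

In each thinning we have $|D'|\ge|D|/2-B_j$. Note that $2^{3j+1}\le N_j$ for $j\ge8$.
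So at every moment, the number of living children of a node of level $j$ is at least
\begin{equation}\label{eq:children}
  N_j^8\,2^{-2^{j-1}}-2B_j=N_j^4-2B_j\ge N_j^4/2\,.
\end{equation}

Let $\cP$ be the class of sequences none of whose prefixes is ever killed. Let $\mu$
be the distribution of the walk on the nodes that are never killed. Then $\cP$ is a
$\Pi^0_1$ class and $\mu(\cP)=1$. Level $j$ is thinned only finitely often, so the
surviving nodes of level $j+1$ have $M$-weight at most $2^{2-j}$. For
$2^{j+1}\le n<2^{j+2}$ this gives $M(\cP_n)\le2^{2-j}\le16/n$, which is~(a).

\medskip
For (b) we use the runs made by the construction. Consider a query with tag
$(k,c_k)$. A step function $f$ depends on finitely many levels, so
$E(f)=\int f\,d\mu$ at all late stages. At such stages the $k$-th counter
equals~$c_k$. Thus the query is answered if its list contains a function with
positive integral.

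Suppose the query is answered with~$f$. At that moment $E(f)>0$, and no level below
$k$ is thinned afterwards. Consider a later thinning of a level $j\ge k$. It changes
neither the probability of reaching a node of level $j$, nor the function
$g=E(f\mid\cdot)$ on level $j+1$. Fix a node of level $j$, with its sets $D$ and
$D'$, and let $\bar g$ be the mean of $g$ on~$D$. Lemma~\ref{lem:rounding}, for the
functions $g$ and~$1$, gives
\[
  \Big|\sum_{D'}g-\bar g\,|D'|\Big|
  \le\Big|\sum_{D'}g-\frac12\sum_Dg\Big|+|\bar g|\cdot\Big|\frac{|D|}2-|D'|\Big|
  \le2B_j\,.
\]
By~\eqref{eq:children}, the means of $g$ on $D$ and on $D'$ differ by at most
$4B_j/N_j^4$. This holds for all nodes of level $j$, so $E(f)$ changes by at most the
same amount. The total change of $E(f)$ after the answer is at most
\[
  \sum_{j\ge k}2^{j-1}\,\frac{4B_j}{N_j^4}
  =\sum_{j\ge k}\frac{2^{3j+1}}{N_j^3}
  \le\sum_{j\ge k}\frac1{N_j^2}\le\frac1{N_k}\,.\qedhere
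\]
\end{proof}

We fix $\cP$, $\mu$ and the numbers $c_k$ for the rest of the paper.

\begin{corollary}\label{cor:test}
There is an upper semicomputable sumtest $e$ for $m$ such that
$e(x)\ge\Omega(n/\log^2n)$ for all $n\ge2^9$ and all $x\in\cP_n$.
\end{corollary}

\begin{proof}
For $j\ge9$ and $2^j\le|x|<2^{j+1}$, let $e(x)=2^j/j^2$ if $x$ has a prefix in
$\cP_{2^j}$. Let $e(x)=0$ in all other cases. By compactness, the sets $\cP_n$ are
uniformly co-enumerable, so $e$ is upper semicomputable. The total $m$-weight of the
extensions of a string $\rho$ is a lower semicomputable continuous semimeasure, and
hence it is $O(M(\rho))$. Therefore
\[
  \sum_xm(x)e(x)\le O(1)\sum_j\frac{2^j}{j^2}\,M(\cP_{2^j})\le O(1)\,.
\]
It remains to divide $e$ by a constant.
\end{proof}

\section{Upper bound for the probability of finding half-covers}\label{sec:cover}

A {\em randomized algorithm with oracle $X$} is a Turing functional $\Phi$ applied to
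$X\oplus R$, where $R$ is a sequence of fair random bits. Its output is a finite or
infinite sequence of natural numbers, which may code other finite objects. We write
$\Pr$ for probabilities in which also $X$ is random, with distribution $\mu$ and
independent of~$R$.

Let $\psi$ be linearly universal, and let $I_0,I_1,\dots$ be a computable sequence of
nonempty finite sets, given as lists. A {\em half-cover} is a finite or infinite
sequence of sets $C_l\subseteq I_l$ such that
\[
  |C_l|\le|I_l|/2
  \qquad\text{and}\qquad
  \psi(l)\in C_l\ \text{ whenever $\psi(l)$ is defined and lies in $I_l$.}
\]
If $I_l=\{0,1\}$ and we use singletons, this is Levin's problem of completing a
universal partial predicate. For larger sets $I_l$, it is general enough to handle
all standard classes.

We need a form of the recursion theorem. An infinite arithmetic progression is given
by its first element and its difference.

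\begin{lemma}\label{lem:progression}
Let $\theta(J,l)$ be a partial computable function of an infinite arithmetic
progression $J$ and a number~$l$. There is a $J$ such that
$\psi(l)\simeq\theta(J,l)$ for all $l\in J$.
\end{lemma}

\begin{proof}
For $a\ge1$ and $b\ge0$, let $H_{a,b}$ be the set of odd multiples of
$2^{\langle a,b\rangle}$. These are disjoint arithmetic progressions. For
$n\in H_{a,b}$ let $\eta(n)\simeq\theta(aH_{a,b}+b,\,an+b)$. Choose $a$ and $b$ with
$\psi(an+b)\simeq\eta(n)$ for all $n$, and take $J=aH_{a,b}+b$.
\end{proof}

\begin{theorem}\label{th:cover}
Let $p_r(X)$ be the probability that the output of $\Phi$ with oracle $X$ starts with
a half-cover of length~$r$. Then
\[
  \int p_r\,d\mu\le O\Big(\frac{\log r}{r}\Big)\,.
\]
For $\mu$-almost every $X$ we have $p_r(X)\le O(\log^3r/r)$ for all choices of
$\psi$, $(I_l)$ and~$\Phi$. (The constants depend on these choices, and the second
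one also on~$X$.)
\end{theorem}

\begin{proof}
We follow Levin's strategy~\cite[Theorem~1]{Levin} and define values of $\psi$ one at
a time, so that each of them refutes a substantial part of the outputs. We find these
values by queries. Since we do not know the advice, we try all its values on disjoint
sets of positions, and this costs the factor $\log r$.

Fix a progression $J=\{l_0<l_1<\cdots\}$. We describe a query algorithm for~$J$. It
considers all $i$ for which $k=3+\lceil\log i\rceil$ is at least~$k_0$. For such $i$
we have
\[
  k<i,\qquad 2^k<16i,\qquad 2^i\le N_k\,.
\]
Let $r_i=l_{2^{i+1}}$ and $t=2^{i-k}$. Divide the positions $l_n$ with
$2^i\le n<2^{i+1}$ into $2^k$ groups of size $t$, numbered by $c<2^k$. Call an output
{\em legal} if it starts with $r_i$ sets $C_l\subseteq I_l$ that satisfy
$|C_l|\le|I_l|/2$.

The algorithm runs a thread for each pair $(i,c)$, all in parallel. The thread visits
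the positions $l$ of group $c$ in increasing order, and tries to choose values
$v_l\in I_l$. On reaching position $l$, it considers the event
\[
  A_l:\quad\text{the output is legal, and $v_{l'}\in C_{l'}$ for all $l'<l$ in the
  group.}
\]
For $v\in I_l$ and $T\in\N$, let $h_{v,T}(X)$ be the probability over $R$ that within
$T$ steps $\Phi$ produces $r_i$ terms for which $A_l$ holds and $v\notin C_l$. The
thread posts a query with tag $(k,c)$ that lists all step functions
\[
  h_{v,T}-2/t\,.
\]
If it receives an answer, it lets $v_l$ be the corresponding $v$ and moves to the
next position. A tag $(k,c)$ is used at most $\sum_{i\le2^{k-3}}2^{i-k}\le N_k$
times, as required.

Let $\theta(J,l)$ be the value $v_l$ chosen in the run given by
Theorem~\ref{th:measure}, if there is one. The runs are uniformly computable, so
$\theta$ is partial computable. From now on, let $J$ be the progression of
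Lemma~\ref{lem:progression}. Then $\psi(l)=v_l$ for each chosen value.

Fix a large $i$ and consider the thread $(i,c_k)$. If it chooses a value $v_l$, then
\[
  \Pr[A_l\text{ and }v_l\notin C_l]>\frac2t-\frac1{N_k}\ge\frac1t\,.
\]
For different positions in the group, these events are disjoint. Hence fewer than $t$
values are chosen, and the query at some position $l$ is never answered. For this $l$
and all $v\in I_l$, Theorem~\ref{th:measure} and the limit $T\to\infty$ give
\[
  \Pr[A_l\text{ and }v\notin C_l]\le\frac2t\,.
\]
In a legal output, $C_l$ omits at least half of~$I_l$. Averaging over $v$, we obtain
$\Pr[A_l]\le4/t$. Every output that starts with a half-cover of length $r_i$
satisfies $A_l$, and so
\[
  \int p_{r_i}\,d\mu\le\frac4t\le\frac{64\,i}{2^i}\,.
\]
Since $r_i=\Theta(2^i)$ and $p_r$ is nonincreasing in $r$, the first claim follows.

By Markov's inequality, the set of $X$ with $p_{r_i}(X)>i^3/2^i$ has measure at most
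$64/i^2$. Almost every $X$ belongs to only finitely many of these sets. There are
countably many choices of $\psi$, $(I_l)$ and $\Phi$, and the second claim follows.
\end{proof}

The theorem has a consequence for finite strings. Call a string $y$ of length $n$ a
{\em completion} if its $l$-th bit equals $\psi(l)$ for all $l<n$ with
$\psi(l)\in\{0,1\}$. A completion can be computed from $n$ and the number of
such~$l$. If $n$ is a power of two, some completion therefore has complexity at most
$\log n+O(\log\log n)$. The prefixes of $X$ hold about this much information about
the Halting problem, but they hardly shorten the description.

\begin{corollary}
For $\mu$-almost every $X$ and all large powers of two $n$, the prefix $x=X\pre n$
satisfies
\[
  K(x)-\KH(x)\ge\log n-O(\log\log n)\,,
\]
while $K(y\mid x)\ge\log n-O(\log\log n)$ for every completion $y$ of length~$n$.
\end{corollary}

\begin{proof}
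The first inequality follows from~\eqref{eq:known} and Corollary~\ref{cor:test}. For
the second, let $\Phi$ choose $i$ with probability $\Omega(1/i^2)$, run the optimal
prefix machine on random bits with condition $X\pre2^i$, and output the bits of the
result as singletons. For $I_l=\{0,1\}$ and $n=2^i$ we get
$2^{-K(y\mid x)}/i^2\le O(p_n(X))\le O(i^3/n)$.
\end{proof}

\section{The standard classes remain deep}\label{sec:standard}

The next lemma adapts the known arguments for the hardness of the standard
classes~\cite[Section~7]{BP}. For shift-complex sequences, the idea of random lists
of forbidden words is due to Rumyantsev~\cite{Rumyantsev}.

\begin{lemma}\label{lem:standard}
For each nonempty standard class, there are a linearly universal $\psi$, a computable
sequence $(I_l)$, and a Turing functional that maps every member of the class to an
infinite half-cover.
\end{lemma}

\begin{proof}
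In case 2 we use the function $\psi$ that defines the class. In the other cases
$\psi$ is arbitrary. Note that $K(\psi(l))\le l+O(1)$ whenever $\psi(l)$ is defined.

\medskip
{\em Case 1.} A complete consistent extension of arithmetic uniformly computes a
total $0/1$-valued function that agrees with $\psi$ wherever $\psi(l)\in\{0,1\}$.
Take $I_l=\{0,1\}$ and use singletons.

\medskip
{\em Case 2.} Since $q$ is nondecreasing, $\sum1/q(n)$ diverges along every infinite
progression~$J$. Cut $J$ into consecutive finite blocks $J_0,J_1,\dots$ such that
\[
  \prod_{n\in J_l}\Big(1-\frac1{q(n)}\Big)\le\frac12\,.
\]
Let $I_l$ be the set of tuples $(v_n)_{n\in J_l}$ with $v_n<q(n)$. If
$\psi(l)\in I_l$ and $n\in J_l$, let $\theta(J,n)$ be coordinate $n$ of the tuple
$\psi(l)$. Now fix $J$ by Lemma~\ref{lem:progression}. Given a member $f$, let $C_l$
be the set of tuples that differ from $f$ in every coordinate. It has at most
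$|I_l|/2$ elements. If $\psi(l)\in I_l$, then the coordinates of this tuple are the
values $\psi(n)$ for $n\in J_l$, so it belongs to~$C_l$.

\medskip
{\em Cases 3 and 4.} In both cases a member computes an integer function
$g\le K+O(1)$ with $\sum_{|x|=n}2^{-g(x)}\le1$ for all~$n$. (In case 4, choose $g(x)$
between $-\log\nu(x)$ and $2-\log\nu(x)$.) Let $I_l$ be the set of strings of length
$n=l+b'$, where $b'$ is a large constant, and let $C_l=\{x\in I_l:g(x)<n\}$. This set
has at most $2^{n-1}$ elements. If $\psi(l)\in I_l$, then $g(\psi(l))\le l+O(1)<n$.

\medskip
{\em Case 5.} Let $i$ be the least index with $f(i)\ge2^{d(i)+l+b'}$, where $b'$ is a
large constant. Let $I_l$ consist of all lists of $\lceil2^{\ell(i)}/f(i)\rceil$
strings of length $\ell(i)$. Let $C_l$ consist of the lists with no entry in~$F_i$.
These form a fraction at most $\exp(-1)<1/2$ of~$I_l$. If $\psi(l)\in I_l$, each
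entry of this list is determined by $l$ and its position. Its complexity is at most
\[
  l+\ell(i)-\log f(i)+O(1)\le\ell(i)-d(i)-b'+O(1)\,,
\]
where $O(1)$ does not depend on~$b'$. Thus no entry is in $F_i$, and $\psi(l)\in C_l$.

\medskip
{\em Case 6.} A {\em dictionary} is a nonempty set $D$ of words of a common length
$p\ge1$. Fix an effective list of all dictionaries. A {\em table} specifies
$\lceil2^{\alpha n/2}\rceil$ words in $D^{n/p}$, for each $n\ge n_0$ and each $D$
among the first $n$ dictionaries whose word length $p$ divides~$n$. If $\psi(l)$ is a
table cut off at some length, then each of its words of length $n$ has complexity at
most $l+\alpha n/2+O(\log n)$. Choose $n_0$, computably from $l$, such that this is
less than $\alpha n-b$ for all $n\ge n_0$.

Choose all entries of a table uniformly and independently. We claim that for every
sequence $Y$, the table almost surely contains a factor of~$Y$. Let $W_n$ be the set
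of factors of $Y$ of length $n$, and let $h=\inf_n(\log|W_n|)/n$. Choose $p$ with
$|W_p|\le2^{(h+\alpha/2)p}$ and let $D=W_p$. If $p$ divides $n$, then $W_n$ is a
subset of $D^{n/p}$ of density at least $2^{-\alpha n/2}$. So for each large multiple
$n$ of $p$, the entries for $n$ and $D$ contain a factor with probability at least
$1-\exp(-1)$. These events are independent, which proves the claim.

By compactness there is an $N$ such that, for every $Y$, the table contains a factor
of $Y\pre N$ with probability more than $1/2$. This condition on $N$ is decidable, so
we can find such an~$N$. Let $I_l$ be the set of tables cut off at length~$N$. Given
a member $Y$, let $C_l$ consist of those that contain no factor of $Y\pre N$. If
$\psi(l)\in I_l$, its words are too simple to occur in $Y$, so $\psi(l)\in C_l$.
\end{proof}

Let $M^X$ be the universal continuous semimeasure relative to~$X$.

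\begin{theorem}\label{th:standard}
For $\mu$-almost every $X$ and every standard class $\cD$, the probability
$M^X(\cD_n)$ is bounded by a computable function that decreases to zero. In
particular, no randomized algorithm with oracle $X$ produces a member of a standard
class with positive probability.
\end{theorem}

\begin{proof}
Let $X$ satisfy Theorem~\ref{th:cover}, and let $\cD$ be nonempty. The functional of
Lemma~\ref{lem:standard} is total on the $\Pi^0_1$ class~$\cD$. By compactness, there
is a computable nondecreasing unbounded function $r(n)$ such that the functional
produces at least $r(n)$ sets from each string in~$\cD_n$. Up to a constant factor,
$M^X$ is the output distribution of a randomized algorithm with oracle~$X$. Apply
Theorem~\ref{th:cover} to the composition of this algorithm and the functional. We
obtain $M^X(\cD_n)\le O(\log^3r(n)/r(n))$.
\end{proof}

A class is {\em Muchnik reducible} to another one if each member of the second
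computes a member of the first.

\begin{corollary}
The union $L$ of all deep $\Pi^0_1$ classes is strictly below the union of all
standard classes in the Muchnik order. In particular, it is strictly below the class
of slow DNC functions.
\end{corollary}

\begin{proof}
The standard classes are deep, so $L$ contains their union. The class $\cP$ is deep
as well, and by Theorem~\ref{th:standard} it has a member that computes no member of
that union.
\end{proof}

\section{Problems that can not be solved by guessing}\label{sec:guessing}

A {\em $\Sigma^0_2$ problem} is a lightface $\Sigma^0_2$ set
$Q\subseteq\N^\N\times\N^\N$ such that
\[
  Q^Z=\{Y:(Y,Z)\in Q\}
\]
does not change if $Z$ is changed in finitely many places. We view $Z$ as an instance
and $Q^Z$ as its set of solutions. The problem is {\em guessable} if there is a Borel
probability measure $\nu$, not necessarily computable, such that $\nu(Q^Z)>0$ for
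all~$Z$.

For example, the problem of being Martin-L\"of random relative to $Z$ is guessable.
For computable $q$ with $\sum1/q(n)=\infty$, the problem of finding $Y<q$ with
$Y(n)\ne Z(n)$ for almost all $n$ is not. Indeed, each fixed $Y$ fails almost surely
for a uniformly random $Z<q$, and we can apply Fubini's theorem.

\begin{theorem}\label{th:guessing}
The following holds for $\mu$-almost every $X$ and every $\Sigma^0_2$ problem~$Q$.
Suppose that a randomized algorithm with oracle $X$ produces, with positive
probability, a sequence that belongs to $Q^Z$ for all computable~$Z$. Then $Q$ is
guessable.
\end{theorem}

\begin{proof}
Fix an algorithm $\Phi$ and a problem $Q$ that is not guessable. There are countably
many such pairs. By Fubini's theorem, it suffices to show that
\begin{equation}\label{eq:goal}
  \Pr[\text{the output is infinite and belongs to $Q^Z$ for all computable $Z$}]=0\,.
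\end{equation}
Let $p=\Pr[\text{the output is infinite}]$. We may assume that $p>0$. Let $\nu$ be
the distribution of the output given that it is infinite, and fix a rational $p'$
with $0<p'<p$.

The complement of $Q$ is $\Pi^0_2$. So there are uniformly enumerable sets $V_k$ of
pairs of finite sequences, such that $Y\notin Q^Z$ if and only if every $V_k$
contains a pair $(y,z)$ of prefixes of $Y$ and~$Z$. We may assume that $V_k$ is
closed under extension in both coordinates, that $V_{k+1}\subseteq V_k$, and that
$|y|\ge k$ for all $(y,z)\in V_k$. Let $h_{k,z,T}(X)$ be the probability over $R$
that the output after $T$ steps has a prefix $y$ for which $(y,z)$ is enumerated in
$V_k$ within $T$ steps.

We claim that for all $k$ and $z$, there are a proper extension $z'$ of $z$ and a $T$
with
\begin{equation}\label{eq:extension}
  \int h_{k,z',T}\,d\mu>p'\,.
\end{equation}
Since $Q$ is not guessable, there is a $Z$ with $\nu(Q^Z)=0$. After a finite change,
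$Z$ extends~$z$. The integrals of $h_{k,Z\pre T,T}$ increase with $T$ to a limit that
is at least $p$, and this proves the claim.

Consider the following query algorithm. It maintains a finite sequence $z$, which is
initially empty, and it keeps improving its approximations of the numbers $c_k$ from
below. It visits each $k\ge k_0$ infinitely often. On a visit to $k$, let $c$ be the
current approximation of~$c_k$. If the tag $(k,c)$ has been used before, nothing
happens. Otherwise the algorithm posts a query with this tag, which lists the
functions $h_{k,z',T}-p'$ for all $T$ and all proper extensions $z'$ of~$z$. Then it
waits until the query is answered or the approximation of $c_k$ increases. In the
first case it replaces $z$ by the corresponding~$z'$. In the second case it abandons
the query.

Take the run given by Theorem~\ref{th:measure}. Every wait ends: if $c<c_k$ the
approximation increases, and if $c=c_k$ an answer arrives by~\eqref{eq:extension}.
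Thus for each $k\ge k_0$, a query with tag $(k,c_k)$ is posted and answered, and the
answer is used to extend~$z$. The limit $Z$ of the sequences $z$ is infinite and
computable.

Let $A_k$ be the event that $V_k$ contains a pair of prefixes of the output and
of~$Z$. The answer with tag $(k,c_k)$ shows that $\Pr[A_k]>p'-1/N_k$. The events
$A_k$ decrease, so their intersection has probability at least~$p'$. On this
intersection the output is infinite and is not in~$Q^Z$. Hence the probability
in~\eqref{eq:goal} is at most $p-p'$. This holds for every choice of $p'$,
and~\eqref{eq:goal} follows.
\end{proof}

Thanks to the universal test, Martin-L\"of randomness relative to $Z$ is defined by
one $\Sigma^0_2$ formula whose meaning depends only on the Turing degree of~$Z$. In
contrast, $m$ has no universal upper semicomputable test~\cite{Bauwens}. The last
corollary shows that for deep classes no such formula exists, even up to Turing
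reductions. Let $L^Z$ be the union of all $\Pi^0_1(Z)$ classes $\cD$ for which
$M^Z(\cD_n)$ is bounded by a $Z$-computable function that decreases to zero.

\begin{corollary}
There is no $\Sigma^0_2$ problem $Q$ such that $Q^Z$ depends only on the Turing
degree of $Z$, and such that for all $Y$ and $Z$,
\[
  Y\oplus Z\text{ computes a member of }Q^Z
  \iff
  Y\oplus Z\text{ computes a member of }L^Z.
\]
\end{corollary}

\begin{proof}
Suppose that $Q$ is such a problem. The class $Q^Z$ is the same for all computable
$Z$, and every $X\in\cP$ computes a member of it. By Theorem~\ref{th:guessing}, there
is a measure $\nu$ with $\nu(Q^Z)>0$ for all~$Z$. Choose a $Z$ that computes the
values of $\nu$ on cylinders. With oracle $Z$ and random bits we can sample a
sequence $Y$ from~$\nu$. With positive probability $Y\in Q^Z$, and then $Y\oplus Z$
computes a member of~$L^Z$. By countable additivity, a single randomized algorithm
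with oracle $Z$ produces, with positive probability, a member of a single class $\cD$
from the definition of~$L^Z$. This contradicts $M^Z(\cD_n)\to0$.
\end{proof}

\end{document}
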